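# A short convergence proof for He's double projection algorithm for variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that He's double projection algorithm converges for a continuous variational inequality whose solution set is nonempty and satisfies the Minty inequality. The proof uses one identity for the separating function and one local observation on the linesearch, with no case distinction. It requires the projection parameter to satisfy $\mu\le 1$. The original statement omits this restriction, and we show that it is false for every $\mu>1$. Under Lipschitz continuity and a local error bound, we also improve He's rate $O(1/\sqrt i)$ to a sharp $O(1/i)$ for $\mu=1$, and to a linear rate for $\mu<1$.

*MSC:* 90C25; 90C33

*Keywords:* Variational inequalities; Double projection; Armijo linesearch; Fejér monotonicity

## 1. Introduction

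Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:C\to\mathbb R^n$ be continuous. The variational inequality asks for a point $x^*\in C$ with

$$\langle F(x^*),y-x^*\rangle\ge 0\quad\text{for all }y\in C. \tag{1}$$

Our standing assumptions are that its solution set $S$ is nonempty and that the Minty inequality

$$\langle F(y),x^*-y\rangle\le 0\quad\text{for all }y\in C,\ x^*\in S \tag{2}$$

holds. Every pseudomonotone mapping satisfies (2).

The method of Solodov and Svaiter [9] uses a linesearch to find a halfspace that contains $S$ and excludes the current iterate. It then projects onto the part of $C$ in that halfspace. He [4] changed the linesearch and the halfspace, and further variants appear in [2,3,10,12]. The main theorem of [4] asserts global convergence under the assumptions above.

The proof in [4] rests on four lemmas. It estimates the distance to the new feasible set, deduces that the stepsize times the squared residual tends to zero, and then treats two cases according to whether the stepsizes vanish. The vanishing case needs a second limiting argument, applied to the rejected trial points. The same division occurs in later analyses of related methods, such as [2, Theorem 3.6] and [3, Theorem 4.10].

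We shorten the proof in two places. First, we write He's separating function as a sum of three terms that are visibly nonpositive on $S$. Both separation properties are read off from this identity. Second, we apply the linesearch *at the accumulation point itself*. If that point is not a solution, some trial step passes the test strictly there, and hence passes at all nearby iterates. Thus the argument that makes the linesearch finite also completes the convergence proof. Vanishing stepsizes and rejected trial points never enter.

Several ingredients are borrowed. The inequalities for the three terms are those used in [4]; normal vectors are also added to Minty inequalities in [2, Lemma 2.13]. The Fejér argument is standard [1, Chapter 5]. Evaluating the separating function at the next iterate, in place of a distance estimate, is done in [3]. Local uniformity of progress near a nonsolution is a classical idea for descent methods [6,11], and a related lower bound on backtracking steps is derived from uniform continuity in [5].

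The statement in [4] needs one correction. It allows every $\mu\in(0,1/\sigma)$, but the proof of [4, Lemma 2.2] multiplies an inequality by $1-\mu$, and so tacitly assumes $\mu\le1$. This is automatic when $\sigma\ge1$, as in the experiments of [4]. We prove the theorem for all admissible parameters with $\mu\le 1$ and refute it for all the others.

Section 2 recalls the algorithm and proves the only lemma we need. Section 3 gives the convergence proof, followed by a separate result that strengthens the rate theorem of [4]. Section 4 contains the counterexample and shows that the rates are sharp in order.

## 2. Algorithm and preliminary results

The projection $\Pi_X$ onto a nonempty closed convex set $X$ is continuous, and a point $p\in X$ equals $\Pi_X(w)$ exactly when

$$\langle w-p,v-p\rangle\le0\quad\text{for all }v\in X. \tag{3}$$

Hence, for $\mu>0$, the residual $r_\mu(x):=x-\Pi_C(x-\mu F(x))$ is continuous on $C$, and its zeros form the set $S$.

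**Algorithm 2.1** (He [4]). Fix $x_0\in C$, $\sigma>0$, $\mu\in(0,1/\sigma)$ and $\gamma\in(0,1)$. For $i=0,1,\dots$, do the following.

*Step 1.* Put $r_i:=r_\mu(x_i)$, and stop if $r_i=0$.

*Step 2.* Let $k_i$ be the least integer $k\ge0$ for which

$$\langle F(x)-F(x-\gamma^kr_\mu(x)),r_\mu(x)\rangle\le\sigma\|r_\mu(x)\|^2 \tag{4}$$

holds at $x=x_i$. Put $\eta_i:=\gamma^{k_i}$ and $z_i:=x_i-\eta_ir_i$.

*Step 3.* Let $x_{i+1}$ be the projection of $x_i$ onto $C_i:=\{v\in C:h_i(v)\le0\}$, where

$$h_i(v):=\langle\eta_ir_i+F(z_i),v-z_i\rangle+\eta_i(1-\eta_i)\|r_i\|^2-\eta_i\mu\langle F(x_i),r_i\rangle. \tag{5}$$

For $x\in C$, the trial points in (4) belong to $C$ by convexity, and the left side of (4) tends to zero as $k\to\infty$. Therefore

$$\text{at each }x\in C\setminus S,\text{ inequality (4) holds strictly for some }k. \tag{6}$$

In particular, Step 2 is finite. The next lemma gives $S\subset C_i$, so Step 3 is well defined too.

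Put $p_i:=x_i-r_i$ and $u_i:=r_i-\mu F(x_i)$. Since $p_i=\Pi_C(x_i-\mu F(x_i))$, inequality (3) reads

$$\langle u_i,v-p_i\rangle\le0\quad\text{for all }v\in C. \tag{7}$$

**Lemma 2.1.** *The function $h_i$ is nonpositive on $S$, and*

$$h_i(x_i)\ge\eta_i(\mu^{-1}-\sigma)\|r_i\|^2+\eta_i(\mu^{-1}-1)\,|\langle u_i,r_i\rangle|. \tag{8}$$

**Proof.** Because $v-p_i=v-x_i+r_i=v-z_i+(1-\eta_i)r_i$, definition (5) is the same as

$$h_i(v)=\langle F(z_i),v-z_i\rangle+\eta_i\mu\langle F(x_i),v-x_i\rangle+\eta_i\langle u_i,v-p_i\rangle .$$

For $v\in S$, each term is nonpositive by (2) or (7). For $v=x_i$, using $F(x_i)=\mu^{-1}(r_i-u_i)$, we get

$$h_i(x_i)/\eta_i=\langle F(z_i)+u_i,r_i\rangle=\langle F(z_i)-F(x_i),r_i\rangle+\mu^{-1}\|r_i\|^2-(\mu^{-1}-1)\langle u_i,r_i\rangle .$$

The first term on the right is at least $-\sigma\|r_i\|^2$ by (4), and $\langle u_i,r_i\rangle\le0$ by (7) with $v=x_i$. □

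## 3. Convergence and convergence rate

**Theorem 3.1.** *Let $F$ be continuous on $C$, let $S\neq\emptyset$, and let (2) hold. If $\mu\le1$, then Algorithm 2.1 either stops at a solution of (1) or produces a sequence that converges to one.*

**Proof.** The algorithm stops only at a zero of $r_\mu$, so suppose that it does not stop. Since $S\subset C_i$, inequality (3) for $X=C_i$ gives

$$\|x_{i+1}-x^*\|^2+\|x_{i+1}-x_i\|^2\le\|x_i-x^*\|^2\quad\text{for all }x^*\in S. \tag{9}$$

Thus $\{x_i\}$ is bounded and $x_{i+1}-x_i\to0$. Let $x_i\to\bar x\in C$ along an infinite set $I$ of indices. It suffices to show that $\bar x\in S$, for then $\|x_i-\bar x\|$ is nonincreasing by (9), and so tends to zero.

Suppose that $\bar x\notin S$. By (6), some $k$ satisfies (4) strictly at $\bar x$. By continuity, the same $k$ satisfies (4) at $x_i$ for all large $i\in I$, and so $\eta_i\ge\gamma^k$. For these $i$, it follows from (8), $\mu\le1$ and $h_i(x_{i+1})\le0$ that

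$$\gamma^k(\mu^{-1}-\sigma)\|r_i\|^2\le h_i(x_i)-h_i(x_{i+1})=\langle\eta_ir_i+F(z_i),x_i-x_{i+1}\rangle .$$

Along $I$ we have $r_i\to r_\mu(\bar x)\ne0$, so the left side has a positive limit. The points $z_i$, $i\in I$, lie in a compact subset of $C$, on which $F$ is bounded, so the right side tends to zero. This is a contradiction. □

**Remark 3.1.** Convergence holds for every $\mu\in(0,1/\sigma)$ if $F(z_i)$ is replaced by $\mu F(z_i)$ in (5). Indeed, the modified method is Algorithm 2.1 with $(\mu F,1,\mu\sigma)$ in place of $(F,\mu,\sigma)$, so Theorem 3.1 applies to it.

We turn to the rate of convergence. A general analysis based on error bounds is given in [8]. Under the hypotheses of the next theorem, [4, Theorem 3.2] states that
$$\operatorname{dist}(x_i,S)\le\bigl(\alpha i+\operatorname{dist}^{-2}(x_0,S)\bigr)^{-1/2}$$
for some $\alpha>0$ and all large $i$. The following estimates imply this bound. They are obtained by adding a linear term to the squared distance in (9).

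**Theorem 3.2.** *Keep the assumptions of Theorem 3.1, including $\mu\le1$. Suppose also that $F$ is Lipschitz on $C$ with constant $L>0$ and that, for some $c,\delta>0$,*

$$\operatorname{dist}(x,S)\le c\|r_\mu(x)\|\quad\text{whenever }x\in C\text{ and }\|r_\mu(x)\|\le\delta. \tag{10}$$

*If the sequence $\{x_i\}$ is infinite, with limit $\bar x$, then $\|x_i-\bar x\|=O(1/i)$. If moreover $\mu<1$, then $\|x_i-\bar x\|=O(q^i)$ for some $q\in(0,1)$.*

**Proof.** Put $e_i:=\|x_i-\bar x\|>0$ and $t_i:=h_i(x_i)>0$. We write $a_i\lesssim b_i$ if $a_i$ is at most a fixed positive multiple of $b_i$ for all large $i$.

Inequality (4) holds whenever $L\gamma^k\le\sigma$, so $\eta_i\ge\min\{1,\gamma\sigma/L\}$. If $x^*$ is a point of the closed set $S$ nearest to $x_i$, then (9) gives $\|\bar x-x^*\|\le\|x_i-x^*\|$. Hence $e_i\le2\operatorname{dist}(x_i,S)$. Since $r_i\to0$, (10) and (8) yield

$$e_i^2\lesssim\|r_i\|^2\lesssim t_i. \tag{11}$$

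Consequently, there is $K>0$ such that, for large $i$,

$$\|\eta_ir_i+F(z_i)-F(\bar x)\|\le\|r_i\|+L(\|r_i\|+e_i)\le\sqrt{Kt_i}.$$

Using $t_i\le h_i(x_i)-h_i(x_{i+1})$ and then (9), we obtain

$$\begin{aligned}
t_i&\le\langle F(\bar x),x_i-x_{i+1}\rangle+\sqrt{Kt_i}\,\|x_i-x_{i+1}\|\\
&\le\langle F(\bar x),x_i-x_{i+1}\rangle+\tfrac12t_i+\tfrac12K(e_i^2-e_{i+1}^2).
\end{aligned}$$

Define $\Phi_i:=2\langle F(\bar x),x_i-\bar x\rangle+Ke_i^2$. Then $\Phi_i\ge Ke_i^2>0$ by (1), and the last estimate says that

$$t_i\le\Phi_i-\Phi_{i+1}\quad\text{for large }i. \tag{12}$$

As $\{e_i\}$ is bounded, $\Phi_i^2\lesssim e_i^2\lesssim t_i$. By (12), the differences $\Phi_{i+1}^{-1}-\Phi_i^{-1}\ge t_i/\Phi_i^2$ are eventually bounded below by a positive constant. Thus $\Phi_i\lesssim1/i$; this is the usual reciprocal argument, cf. [7, Chapter 2, Lemma 6]. Since $\{e_i\}$ is nonincreasing, (11) and (12) give

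$$i\,e_{2i}^2\le\sum_{j=i}^{2i-1}e_j^2\lesssim\Phi_i\lesssim\frac1i,$$

and therefore $e_i=O(1/i)$.

Now let $\mu<1$. Then (8) also gives $|\langle u_i,r_i\rangle|\lesssim t_i$. By (7) with $v=\bar x$, and by (11),

$$\mu\langle F(x_i),x_i-\bar x\rangle=\langle r_i-u_i,x_i-\bar x\rangle\le\|r_i\|e_i+|\langle u_i,r_i\rangle|\lesssim t_i .$$

Hence

$$\Phi_i\le2\langle F(x_i),x_i-\bar x\rangle+(2L+K)e_i^2\lesssim t_i .$$

By (12), there is $q\in(0,1)$ with $\Phi_{i+1}\le q^2\Phi_i$ for all large $i$. Since $Ke_i^2\le\Phi_i$, we conclude that $e_i=O(q^i)$. □

## 4. Examples

Both examples use $n=1$, $C=[0,\infty)$ and $F\equiv1$. This mapping is Lipschitz, $S=\{0\}$, and (2) holds. The residual is $r_\mu(x)=\min\{x,\mu\}$, so (10) holds with $c=1$ and $\delta=\mu/2$. The linesearch always accepts $k=0$. If $0<x_i\le\mu$, then $r_i=x_i$, $z_i=0$ and $h_i(v)=(1+x_i)v-\mu x_i$. Therefore

$$x_{i+1}=\min\Bigl\{x_i,\ \frac{\mu x_i}{1+x_i}\Bigr\}. \tag{13}$$

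**Example 1.** Take any $\mu>1$, $\sigma\in(0,1/\mu)$ and $\gamma\in(0,1)$, and start from $x_0=\mu-1$. By (13), $x_i=\mu-1$ for all $i$. The algorithm neither stops nor approaches $S$. Thus Theorems 3.1 and 3.2 of [4] fail for every admissible choice of parameters with $\mu>1$, and the parameter range in Theorem 3.1 above is exact.

**Example 2.** Take $\mu=1$, $\sigma\in(0,1)$ and $x_0=1$. Then (13) gives $x_i=1/(i+1)$, so the order $1/i$ in Theorem 3.2 cannot be improved for $\mu=1$. For $\mu<1$ and $x_0=\mu$, it gives $x_{i+1}/x_i\to\mu$, so convergence is linear and no faster.
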